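# Erasure Feedback Lowers the Age of a Unit-Battery Sensor with Random Recharge Times by at Most a Factor of √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor with a unit-sized battery is considered, whose status updates are erased independently with probability $q$. Each transmission is followed by a random *recharge time* that depends on neither the sensor's actions nor the erasures. Independent exponential recharge times correspond to Poisson energy arrivals. The question is by what factor perfect erasure *feedback* can lower the minimum long term average *age of information*, measured as expected area over expected time. First, it is shown that the factor never exceeds $\sqrt2$. This holds for all recharge processes with bounded second moments and infinite expected total length, under any dependence and with any forecasts. Then, i.i.d. recharge times that are revealed causally are studied. For these, the supremum of the factor is exactly $\sqrt{1+q}$ when $q\ge1/6$, so the constant $\sqrt2$ is sharp. For smaller $q$, this formula is accurate to within $0.6\%$ but is not always exact: the supremum is $1+9q/16+O(q^2)$ as $q\to0$.

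## I. Introduction

Consider a sensor that stores enough energy for one transmission and must keep a destination's information fresh over an erasure channel. Freshness is measured by the *age of information* (AoI), the time since the last update got through. With feedback, the sensor can rest after a success and hurry after a failure. Without it, the sensor must use one schedule for both events. In this work, we determine how large the resulting difference can be.

Following the introduction of AoI in [1], the benefit of deliberate waiting was shown in [2], [3]. For a unit battery and Poisson energy arrivals, threshold policies were analyzed in [4], [5], and [5] proposed thresholding the *estimated* AoI when erasures are not observed. The closest work to ours is that of Arafa, Yang, Ulukus and Poor [6], extended in [7]. They derive the best *threshold-greedy* policy with feedback and compare it numerically with their policy without feedback [8]. They find that the gain due to feedback peaks near $q=0.4$ and fades as $q\to1$. Pan, Bedewy, Sun and Shroff [9] prove that the same policy structure is optimal for stop-and-wait links with i.i.d. delays, under regularity conditions. For an infinite battery and unit-rate Poisson arrivals, Feng and Yang [10] obtain the optimal values $\frac1{2(1-q)}$ with feedback and $\frac{1+q}{2(1-q)}$ without it, a ratio of $1+q$. Feedback under a fixed budget of transmissions is studied in [11]. To our knowledge, the worst case over recharge statistics has not been determined for a unit battery.

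In this paper, we keep the battery, channel and feedback link of [6], and replace its exponential recharge times by general ones. We first prove a lower bound on what feedback can achieve: no policy with feedback beats the optimum without feedback by more than a factor of $\sqrt2$. Beyond two moment conditions, the recharge times may be dependent, nonstationary, or known in advance. The proof converts any policy with feedback into one without it, so neither optimal policy needs to be known.

We then turn to i.i.d. recharge times revealed causally. For $q\ge1/6$, the worst-case factor is $\sqrt{1+q}$, the square root of the infinite-battery ratio. Every family of distributions whose coefficient of variation tends to infinity approaches it. Thus, although the relative gain vanishes as $q\to1$ for each fixed distribution, its worst case is largest in that limit.

## II. System Model and Problem Formulation

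Fix $q\in(0,1)$, and write
$$p=1-q,\qquad c=q/p,\qquad \rho=\sqrt{1+q},\qquad (x)_+=\max\{x,0\}.$$

At time $x_0=0$, the battery is empty and the AoI is zero. After time $x_{j-1}$, the battery takes $\tau_j\ge0$ time units to recharge. The sensor then waits for $w_j\ge0$ more, and makes its $j$th update attempt at
$$x_j=x_{j-1}+X_j,\qquad X_j=\tau_j+w_j.$$
The sequence $\{\tau_j\}$ does not depend on the policy. We assume throughout that
$$\sup_j\mathbb E[\tau_j^2]<\infty,\qquad \sum_j\mathbb E[\tau_j]=\infty.\tag{1}$$
By memorylessness, the model of [6] is the case of i.i.d. exponential $\tau_j$. Non-Poisson arrivals that run on their own clock generally make $\tau_j$ depend on the policy, and are not covered.

Let $Z_j=1$ if attempt $j$ is erased, and $Z_j=0$ otherwise. The $Z_j$ are i.i.d. with mean $q$, and a successful update is delivered instantly. The AoI just before attempt $j$ is therefore
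$$A_j=Z_{j-1}A_{j-1}+X_j,\qquad A_0=0.$$
An *epoch* is a maximal run of attempts of which only the last succeeds.

Let $\{\mathcal H_j\}$ be a filtration describing what the sensor knows when choosing $w_j$, apart from erasures. The $\sigma$-field $\mathcal H_j$ contains $\tau_1,\dots,\tau_j$, and may contain private randomness and forecasts of later recharge times. The erasures are independent of $\mathcal H_\infty$. A policy *without feedback* chooses $w_j$ from $\mathcal H_j$. A policy *with feedback* may also use $Z_1,\dots,Z_{j-1}$. In both cases we require $\mathbb E[w_j^2]<\infty$.

Let $R_n$ be the area under the AoI curve on $[0,x_n]$. Following [3], the long term average AoI of a policy, or its *value*, is
$$\limsup_{n\to\infty}\frac{\mathbb E[R_n]}{\mathbb E[x_n]}.\tag{2}$$
For renewal policies such as the threshold-greedy policies of [6], this equals the usual time average. Let $\lambda_{\rm FB}$ and $\lambda_{\rm noFB}$ be the infima of (2) over all policies with and without feedback. Our goal is to bound $\lambda_{\rm noFB}/\lambda_{\rm FB}$.

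For a policy without feedback, the estimated AoI $m_j=\mathbb E[A_j\mid\mathcal H_\infty]$ satisfies
$$m_j=qm_{j-1}+X_j,\qquad m_0=0.\tag{3}$$
As in [6], we handle the ratio (2) through Dinkelbach's parameterization [12]. Below, $O(1)$ denotes a quantity bounded uniformly in $n$.

**Lemma 1.** *For every policy and every $\lambda\ge0$,*
$$\mathbb E[R_n-\lambda x_n]=\frac p2\sum_{j=1}^n\mathbb E[A_j^2-2\lambda A_j]+\frac q2\,\mathbb E[A_n^2-2\lambda A_n].\tag{4}$$
*For a policy without feedback, also*
$$\mathbb E[R_n-\lambda x_n]=\frac p2\sum_{j=1}^n\mathbb E[(1+q)m_j^2-2\lambda m_j]+\frac12\mathbb E[q^2m_n^2-2\lambda qm_n].\tag{5}$$
*In each identity, the last term is at least $-\lambda^2/2$. It is $O(1)$ if the waits are bounded by a constant.*

**Proof.** The $j$th interval has length $A_j-Z_{j-1}A_{j-1}$ and area $(A_j^2-Z_{j-1}A_{j-1}^2)/2$. Since $Z_{j-1}$ is independent of $A_{j-1}$, summing gives (4).

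Without feedback, the length is $m_j-qm_{j-1}$, and the mean area given $\mathcal H_\infty$ is
$$\tfrac12X_j^2+qm_{j-1}X_j=\tfrac12(m_j^2-q^2m_{j-1}^2).\tag{6}$$
Summing gives (5). The lower bounds on the last terms follow by completing the square. The final claim follows from (1) and $\|m_j\|_2\le\|A_j\|_2\le\sqrt q\,\|A_{j-1}\|_2+\|X_j\|_2$. ∎

Let $G_j$ and $g_j$ denote $A_j$ and $m_j$ under the *greedy* policy $w_j\equiv0$:
$$G_j=Z_{j-1}G_{j-1}+\tau_j,\qquad g_j=qg_{j-1}+\tau_j,\qquad G_0=g_0=0.$$
Comparing (4) and (5) at $\lambda=0$ gives
$$\sum_{j=1}^n\mathbb E[G_j^2]=(1+q)\sum_{j=1}^n\mathbb E[g_j^2]+O(1).\tag{7}$$

## III. A Universal Limit on the Gain Due to Feedback

The main result of this section is the following.

**Theorem 1.** *In the model of Section II, for every recharge process satisfying (1), every filtration $\{\mathcal H_j\}$ and every $q\in(0,1)$,*
$$\lambda_{\rm noFB}\le\min\{1+q,\sqrt2\}\,\lambda_{\rm FB}.$$

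The factor $1+q$ is simple. Replace each wait of a policy with feedback by its average over the erasures. The new policy has $m_j=\mathbb E[A_j\mid\mathcal H_\infty]$, where $A_j$ refers to the old one, and it has the same $\mathbb E[x_n]$. By (4), (5) and Jensen's inequality, $\mathbb E[R_n]$ grows by a factor of at most $1+q$.

The averaged policy may keep waiting after a long recharge, when its estimated AoI is still high. To reach $\sqrt2$, we shorten those waits before averaging. We will show that this reaction to *past* recharge times pays for part of what feedback gains by preparing for *future* ones. The comparison uses the function
$$\psi(x)=x^2-(x-1)_+^2=\max_{0\le y\le1}(2xy-y^2),\qquad x\ge0,\tag{8}$$
and the following deterministic inequality, which is proved in Appendix A.

**Lemma 2.** *Let $\tau_1,\tau_2,\ldots\ge0$ have finitely many nonzero terms. Let $g_s$ be as above, and let $r_s=\sum_{i\ge0}q^i\tau_{s+i}$. Then*
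$$\sum_{s\ge1}\psi(r_s)\le\sum_{s\ge1}\Big[\psi(g_{s-1})+2r_s\min\{qg_{s-1},\tfrac13\}\Big].$$

**Proof of Theorem 1.** Fix a policy with feedback whose value is less than some finite $\lambda$. Rescale time so that $\lambda=1$. We construct a policy without feedback whose value is at most $\sqrt2$.

*Step 1: the given policy.* The difference $A_j-G_j$ is the total wait so far in the current epoch. Define
$$V_j=\big(1-(A_j-G_j)\big)_+.$$
Then $V_j\in[0,1]$, and $V_j$ is nonincreasing within each epoch. If $A_j-G_j\le1$, then $A_j-1=G_j-V_j$. Otherwise $V_j=0$ and $A_j-1>G_j\ge0$. In both cases $(A_j-1)^2\ge(G_j-V_j)^2$. Since $\mathbb E[R_n-x_n]\le0$ for large $n$, (4) gives
$$\sum_{j=1}^n\mathbb E[(G_j-V_j)^2]\le n+O(1).\tag{9}$$

*Step 2: the new policy.* Let $s(j)$ be the first attempt of the epoch that contains attempt $j$. Define
$$U_j=\min\{V_j+qg_{s(j)-1},\sqrt2\},\qquad \bar U_j=\mathbb E[U_j\mid\mathcal H_\infty],\qquad \bar U_0=\sqrt2.$$
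The quantity $\bar U_j$ is an average over $Z_1,\dots,Z_{j-1}$, so it is $\mathcal H_j$-measurable. The new policy waits
$$w_j'=\frac{(\sqrt2-\bar U_j)-q(\sqrt2-\bar U_{j-1})}{1+q}.$$
Since $U_j$ is nonincreasing within epochs, $\sqrt2-U_j\ge Z_{j-1}(\sqrt2-U_{j-1})$ for $j\ge2$. Averaging over the erasures gives $0\le w_j'\le\sqrt2$, and this also holds for $j=1$. The policy is therefore feasible.

By (3), its estimated AoI is $m_j=g_j+(\sqrt2-\bar U_j)/(1+q)$. Hence
$$(1+q)m_j^2-2\sqrt2\,m_j=\frac{((1+q)g_j-\bar U_j)^2-2}{1+q}.$$
We will prove that
$$\sum_{j=1}^n\mathbb E\big[((1+q)g_j-U_j)^2\big]\le2\sum_{j=1}^n\mathbb E[(G_j-V_j)^2]+O(1).\tag{10}$$
Given (10), Jensen's inequality, (9) and (5) show that the new policy has $\mathbb E[R_n-\sqrt2x_n]\le O(1)$. Since $\mathbb E[x_n]\to\infty$ by (1), the theorem follows.

To prove (10), set
$$\Delta_j=2(1+q)g_jU_j-U_j^2-2(2G_jV_j-V_j^2).$$
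After expanding the squares and using (7), inequality (10) becomes
$$\sum_{j=1}^n\mathbb E[(1-q^2)g_j^2+\Delta_j]\ge-O(1).\tag{11}$$

Fix $n$. For $j>n$, redefine $\tau_j=V_j=0$, and keep the formulas for $G_j$, $g_j$, $U_j$ and $\Delta_j$. Both $V_j$ and $U_j$ remain nonincreasing within epochs. We have $\mathbb E[g_j^2]\le Cq^{2(j-n)_+}$, with $C$ independent of $n$, and
$$\mathbb E[U_j^2]\le\sum_{s\le j}q^{j-s}\,\mathbb E[g_{s-1}^2]\qquad(j>n).$$
Thus $\sum_{j>n}\mathbb E[g_j^2+|\Delta_j|]=O(1)$. It suffices to prove (11) with the sum taken over all $j\ge1$.

*Step 3: one epoch.* Condition on $\mathcal H_\infty$ and on an erasure history after which attempt $s$ starts an epoch. For $k\ge0$, let $G^{(k)},V^{(k)},U^{(k)},\Delta^{(k)}$ be the values at attempt $s+k$ if attempts $s,\dots,s+k-1$ are all erased. With $h=qg_{s-1}$,
$$G^{(k)}=\sum_{i=0}^k\tau_{s+i},\qquad g_{s+k}=q^kh+\sum_{i=0}^kq^{k-i}\tau_{s+i}.$$
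Write $\langle a_k\rangle=p\sum_{k\ge0}q^ka_k$. This is an average, and $\langle G^{(k)}\rangle=r_s$. We need three estimates.

First, $G^{(k)}$ is nondecreasing in $k$ and $V^{(k)}$ is nonincreasing. Chebyshev's sum inequality, Jensen's inequality and (8) give
$$\big\langle2G^{(k)}V^{(k)}-(V^{(k)})^2\big\rangle\le2r_s\langle V^{(k)}\rangle-\langle V^{(k)}\rangle^2\le\psi(r_s).\tag{12}$$

Second, $q^k$ and $U^{(i+k)}$ are both nonincreasing in $k$, and $\langle q^k\rangle=1/(1+q)$. Chebyshev's sum inequality gives $(1+q)\langle q^kU^{(i+k)}\rangle\ge\langle U^{(i+k)}\rangle$ for each $i\ge0$. Therefore
$$(1+q)\langle g_{s+k}U^{(k)}\rangle\ge h\langle U^{(k)}\rangle+\sum_{i\ge0}q^i\tau_{s+i}\langle U^{(i+k)}\rangle=\big\langle(G^{(k)}+h)U^{(k)}\big\rangle.\tag{13}$$

Third, for each $k$, with superscripts omitted,
$$2(G+h)U-U^2\ge2GV-V^2+\psi(h)+2G\min\{h,\tfrac13\}.\tag{14}$$
To check this, note that $U-V=\min\{h,\sqrt2-V\}\ge\min\{h,1/3\}$. Also $U-h=\min\{V,\sqrt2-h\}$, so $(U-h)^2\le V^2+(h-1)_+^2$. The latter says that $2hU-U^2\ge\psi(h)-V^2$, and (14) follows.

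Combining (12)–(14) gives
$$\langle\Delta^{(k)}\rangle\ge D_s\triangleq\psi(qg_{s-1})+2r_s\min\{qg_{s-1},\tfrac13\}-\psi(r_s).$$

*Step 4: summing over epochs.* Attempt $1$ starts an epoch, and each later attempt does so with probability $p$, independently of $\mathcal H_\infty$. An epoch that starts at $s$ reaches attempt $s+k$ with probability $q^k$. Since $D_s$ is $\mathcal H_\infty$-measurable,
$$\sum_{j\ge1}\mathbb E[\Delta_j]\ge\frac1p\mathbb E[D_1]+\sum_{s\ge2}\mathbb E[D_s]\ge\sum_{s\ge1}\mathbb E[D_s]-O(1).$$
Here we used $D_1=-\psi(r_1)\ge-2r_1$.

Finally, (8) gives $(1-q^2)g^2+\psi(qg)\ge\psi(g)$ for all $g\ge0$. Lemma 2 then shows that $\sum_s[(1-q^2)g_{s-1}^2+D_s]\ge0$ on every sample path. This proves (11). ∎

The next section shows that $\sqrt2$ cannot be replaced by a smaller constant.

## IV. Threshold Policies and I.I.D. Recharge Times

We now assume that the $\tau_j$ are distributed as a fixed random variable $\tau$ with $0<\mathbb E[\tau^2]<\infty$, and that $\tau_{j+1}$ is independent of $\mathcal H_j$. Let $\mu=\mathbb E[\tau]$. Let $\Gamma(q)$ be the supremum of $\lambda_{\rm noFB}/\lambda_{\rm FB}$ over all such systems.

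**Theorem 2.** *For i.i.d. recharge times with finite second moment that are revealed causally:*

*(a) $\Gamma(q)=\sqrt{1+q}$ for $1/6\le q<1$.*

*(b) $\sqrt{1+q}\le\Gamma(q)\le1.006\sqrt{1+q}$ for $0<q<1$.*

*(c) $\Gamma(q)=1+\frac9{16}q+O(q^2)$ as $q\to0$. In particular, $\Gamma(q)>\sqrt{1+q}$ for all sufficiently small $q>0$.*

We start with the optimum under feedback. The *$\gamma$-threshold-greedy* policy of [6] uses $w_j=(\gamma-\tau_j)_+$ on the first attempt of an epoch, and $w_j=0$ on all other attempts. Its optimality is essentially known [6], [9]. We include a short proof that covers all of our policies.

**Lemma 3.** *Let $\gamma>0$ be the unique solution of*
$$\mathbb E[\tau^2]=2\gamma\mu+p\,\mathbb E[(\gamma-\tau)_+^2].\tag{15}$$
*Then $\lambda_{\rm FB}=\gamma+c\mu$, and the $\gamma$-threshold-greedy policy attains this value.*

**Proof.** The right side of (15) is continuous and increases strictly from $0$ to $\infty$, so $\gamma$ is well defined.

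The expected area during the $j$th recharge is $\mathbb E[\tau^2]/2+q\mu\,\mathbb E[A_{j-1}]$. Also, $\mathbb E[x_n]=p\sum_{j<n}\mathbb E[A_j]+\mathbb E[A_n]$. Hence, for $\lambda=\gamma+c\mu$,
$$\mathbb E[R_n-\lambda x_n]=n\big(\tfrac12\mathbb E[\tau^2]-\gamma\mu\big)+\sum_{j=1}^n\mathbb E\Big[\int_{A_j-w_j}^{A_j}(a-\gamma)\,da\Big]-c\mu\,\mathbb E[A_n].$$

In an epoch that starts at attempt $s$, the integration intervals do not overlap and lie above $\tau_s$. Their total contribution is thus at least $-(\gamma-\tau_s)_+^2/2$, with equality for the threshold-greedy policy. The expected number of epochs started by attempt $n$ is $pn+q$, and the starting indices are independent of the recharge times. By (15),
$$\mathbb E[R_n-\lambda x_n]\ge-\tfrac q2\mathbb E[(\gamma-\tau)_+^2]-c\mu\,\mathbb E[A_n],$$
again with equality for that policy. Since $A_n^2\le2R_n$, every policy of finite value has $\mathbb E[A_n]=o(\mathbb E[x_n])$. Dividing by $\mathbb E[x_n]$ completes the proof. ∎

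For unit-mean exponential $\tau$, this is the value found in [6]. Using $(\gamma-\tau)_+^2=(\tau-\gamma)^2-(\tau-\gamma)_+^2$, we can rewrite (15) as
$$\mathbb E[(\tau-\gamma)_+^2+c\tau^2]=\gamma^2+2c\gamma\mu.\tag{16}$$

Without feedback, we apply a threshold to the estimated AoI, as proposed in [5]. A fixed multiple of $\gamma$ works for every distribution.

**Lemma 4.** *Let $\sigma=\min\{\rho,\ p+q\sqrt{2+c}\}$. The policy without feedback defined by*
$$m_j=\max\{qm_{j-1}+\tau_j,\ \gamma/\sigma\}$$
*has value at most $\frac{1+q}{\sigma}\lambda_{\rm FB}$.*

**Proof.** Rescale time so that $\gamma=1$. Note that $1\le\sigma\le\rho$ and $(\sigma-p)^2\le c(1-p^2)$. Define
$$\Phi(x)=\sum_{i\ge0}(q^ix-1)_+^2,\qquad \phi(t)=(t-1)_+^2+ct^2.$$
We first show that
$$\Phi(q+\sigma t)\le\phi(t),\qquad t\ge0.\tag{17}$$
Put $x=q+\sigma t$. If $qx\le1$, the Cauchy–Schwarz inequality gives
$$\Phi(x)=(\sigma t-p)_+^2\le\big(p(t-1)_++(\sigma-p)t\big)^2\le\Big(p^2+\frac{(\sigma-p)^2}{c}\Big)\phi(t)\le\phi(t).$$
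If $qx\ge1$, then $(q^ix-1)_+\le q^{i-1}(qx-1)$ for $i\ge1$. Hence
$$\sigma\Phi'(x)\le2\sigma\Big(x-1+\frac{q(qx-1)}{1-q^2}\Big)=\frac{2\sigma^2t}{1-q^2}-2\sigma\le\frac{2t}p-2\le\phi'(t).$$
Integrating from the point where $qx=1$ proves (17).

Now let $M_j=\sigma m_j=\max\{qM_{j-1}+\sigma\tau_j,1\}$. The function $\Phi$ vanishes on $[0,1]$, and $\Phi'$ has Lipschitz constant $2/(1-q^2)$. For $j\ge1$, we therefore have
$$\begin{aligned}
\Phi(M_{j+1})-\Phi(qM_j)&=\int_0^{\sigma\tau_{j+1}}\Phi'(qM_j+y)\,dy\\
&\le\Phi(q+\sigma\tau_{j+1})+\frac{2q\sigma}{1-q^2}\,\tau_{j+1}(M_j-1)\\
&\le\phi(\tau_{j+1})+2c\,\tau_{j+1}(M_j-1).
\end{aligned}$$

We have $\Phi(qM_j)=\Phi(M_j)-(M_j-1)^2$. Also, $\mathbb E[\phi(\tau)]=1+2c\mu$ by (16), and $\tau_{j+1}$ is independent of $M_j$. Taking expectations and using $\lambda_{\rm FB}=1+c\mu$ gives
$$\mathbb E[M_j^2-2\lambda_{\rm FB}M_j]\le\mathbb E[\Phi(M_j)]-\mathbb E[\Phi(M_{j+1})].$$
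The sum of the left side over $j\le n$ is thus at most $\mathbb E[\Phi(M_1)]<\infty$.

For $\lambda=(1+q)\lambda_{\rm FB}/\sigma$, the summand in (5) equals $\frac{1+q}{\sigma^2}\mathbb E[M_j^2-2\lambda_{\rm FB}M_j]$. The waits are bounded, so $\mathbb E[R_n-\lambda x_n]\le O(1)$. ∎

The next lemma supplies the matching examples. They need only high variability.

**Lemma 5.** *Let $v=\mu/\sqrt{p\,\mathbb E[\tau^2]}$. Then*
$$\frac{\lambda_{\rm noFB}}{\lambda_{\rm FB}}\ge\rho\,\frac{1-\rho v}{1+qv}.$$

**Proof.** We may assume $\rho v<1$. Let $S=\sqrt{\mathbb E[\tau^2]/p}$, so that $\mu/p=vS$. By (16), $\gamma\le S$, and therefore $\lambda_{\rm FB}\le S(1+qv)$.

For any policy without feedback, write $m_j=g_j+W_j$, where $W_j\ge0$. Dropping the nonnegative cross term and minimizing over $W_j$ gives
$$(1+q)m_j^2-2\lambda m_j\ge(1+q)g_j^2-2\lambda g_j-\lambda^2/\rho^2.$$
We have $(1+q)\mathbb E[g_j^2]\ge(1-q^{2j})S^2$ and $\mathbb E[g_j]\le vS$. Choose $\lambda=\rho S(1-\rho v)$. Then
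$$2\lambda vS+\lambda^2/\rho^2\le(\lambda/\rho+\rho vS)^2=S^2.$$
So the $j$th summand in (5) is at least $-q^{2j}S^2$, and $\mathbb E[R_n-\lambda x_n]\ge-O(1)$. Hence $\lambda_{\rm noFB}\ge\lambda$. ∎

**Proof of Theorem 2.** Fix $q$, and take any family of distributions with $\mathbb E[\tau^2]/\mu^2\to\infty$, such as gamma distributions with shape tending to zero. Then $v\to0$, and Lemma 5 gives $\Gamma(q)\ge\rho$.

Lemma 4 gives $\Gamma(q)\le\rho^2/\sigma$. Observe that
$$\rho-\big(p+q\sqrt{2+c}\big)=q\Big(1+\frac1{1+\rho}-\sqrt{2+c}\Big).$$
The bracket on the right decreases in $q$. At $q=1/6$, it is less than $1.481-1.483<0$. Thus $\sigma=\rho$ for $q\ge1/6$, which proves (a).

For all $q$, we have $\sqrt{2+c}\ge\sqrt2+q/3$, so the bracket is at most $\frac32-\sqrt2-\frac q3$. Therefore
$$\rho-\sigma\le\tfrac34\big(\tfrac32-\sqrt2\big)^2<0.006.$$
Since $\sigma\ge1$, this proves (b). Part (c) is proved in Appendix B. ∎

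Letting $q\to1$ in part (a) shows that the constant $\sqrt2$ in Theorem 1 is sharp. As a finite example, take $q=0.9$ and any distribution with $\mathbb E[\tau^2]/\mu^2\ge10^5$. The ratio then lies between $1.34$ and $1.38$.

High variability is necessary when $q$ is near $1$. By (6), the greedy policy has value $\mathbb E[\tau^2]/(2\mu)+c\mu$, so
$$\frac{\lambda_{\rm noFB}}{\lambda_{\rm FB}}\le1+\frac{\mathbb E[\tau^2]}{2c\mu^2}.$$
For a fixed distribution this tends to $1$ as $q\to1$, in agreement with the trend observed in [6].

The square root has a simple interpretation. At a fixed attempt rate, losing feedback costs a factor of $1+q$, as in [10]. With a unit battery, each attempt also risks a long recharge. The sensor balances a cost inversely proportional to its attempt rate against a cost proportional to it. Only the first is multiplied by $1+q$, so the minimum is multiplied by $\sqrt{1+q}$.

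The upper bounds in Theorem 2 also apply to the stop-and-wait link of [9], with linear age and no sampling rate constraint. There, $\tau_{j+1}$ is the round-trip time of update $j$. Having no erasure feedback means that the sender learns when the link is free, but not whether the update got through. If $d$ is the mean forward delay, delivery delays add $d\,(\mathbb E[x_n]-\mathbb E[A_n])$ to $\mathbb E[R_n]$. Both optimal values therefore increase by $d$, which cannot increase their ratio.

## V. Conclusion

The largest possible gain due to erasure feedback has been studied for a unit-battery sensor whose recharge times do not depend on its policy. Under the moment conditions (1), feedback has been shown to lower the average AoI by a factor of at most $\sqrt2$, and this constant is sharp. For causally revealed i.i.d. recharge times, the worst-case factor has been found exactly for $q\ge1/6$, to within $0.6\%$ for all $q$, and to first order as $q\to0$. Its exact value for $q<1/6$ remains open, as does the worst case at a fixed $q$ for dependent recharge times.

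## Appendix A: Proof of Lemma 2

Define
$$F(x)=p\sum_{i\ge0}\psi(q^ix),\qquad f(x)=F'(x)=2p\sum_{i\ge0}q^i\min\{q^ix,1\}.$$
The function $f$ is concave, nondecreasing and at most $2$. On $[0,1]$, it equals $2x/(1+q)$. Moreover,
$$F(x)-F(qx)=p\psi(x),\qquad f(x)-qf(qx)=2p\min\{x,1\}.\tag{18}$$
We claim that, for all $g,r\ge0$,
$$\Theta\triangleq\psi(r)-\psi(g)+\frac{F(g+qr)-F(qg+r)}p\le2r\min\{qg,\tfrac13\}.\tag{19}$$

To see that this implies the lemma, let $\ell_s=g_s+qr_{s+1}$. For $s\ge1$, we also have $\ell_s=qg_{s-1}+r_s$. At $(g,r)=(g_{s-1},r_s)$, the numerator in (19) is therefore $F(\ell_{s-1})-F(\ell_s)$. Since $\ell_s\to0$, these numerators sum to $F(\ell_0)\ge0$, and the lemma follows.

To prove (19), define
$$I(g,r)=\frac1p\int_{qg}^g\big(f(x+qr)-f(x)\big)\,dx\ge0.$$
By (18), $\Theta=I(g,r)-I(r,g)$. Concavity gives $f(x+qr)-f(x)\le qrf'(x)$ almost everywhere. Using (18) again, together with $f(g)\ge\frac2{1+q}\min\{g,1\}$, we get
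$$I(g,r)\le\frac{qr}p\big(f(g)-f(qg)\big)=r\big(2\min\{g,1\}-f(g)\big)\le\frac{2q}{1+q}\,r\min\{g,1\}.$$
In particular, $\Theta\le2qgr$ and $I(g,r)\le r$. It remains to prove $\Theta\le2r/3$ when $qg>1/3$. There are three cases.

*Case 1: $r\le2/3$.* For $0\le x\le r$,
$$f(x+qg)-f(x)\ge f(x+\tfrac13)-f(x)=\frac2{3(1+q)}\ge\frac13.$$
Thus $I(r,g)\ge r/3$, and $\Theta\le2r/3$.

*Case 2: $r>2/3$ and $g\ge r$.* Since $f\le2$ and $2x-\psi(x)=1-(1-x)_+^2$,
$$\Theta\le\psi(r)-\psi(g)+2(g-r)\le(1-r)_+^2\le\tfrac19\le\tfrac{2r}3.$$

*Case 3: $r>2/3$ and $g<r$.* The average of $f$ over $[g+qr,\,qg+r]$ is at least its average over $[qr,r]$, because both endpoints are larger. By (18), the latter average is $t=\psi(r)/r\le\min\{r,2\}$. Using (8) with $y=t/2$,
$$\Theta\le\psi(r)-\psi(g)-(r-g)t=gt-\psi(g)\le\frac{t^2}4\le\frac r2.$$

This proves (19), and with it the lemma. ∎

## Appendix B: Proof of Theorem 2(c)

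*Upper bound.* Rescale time so that $\gamma=1$, and hence $\lambda_{\rm FB}=1+c\mu\ge1$. Let
$$u=(1-\tau)_+,\qquad \nu=\mathbb E[(\tau-1)_+],\qquad \theta=\sqrt{\mathbb P(\tau>1)}.$$
By (15), $\mathbb E[(\tau-1)_+^2]=1-q\,\mathbb E[u^2]\le1$. The Cauchy–Schwarz inequality then gives $\nu\le\theta$.

Consider the policy $X_j=\max\{\tau_j,1\}$, which needs no feedback. It has
$$\mathbb E[X_j]=1+\nu=\mu+\mathbb E[u],\qquad \mathbb E[X_j^2]=2(1+\nu)-q\,\mathbb E[u^2].$$
By (6), its value is $\mathbb E[X_j^2]/(2\mathbb E[X_j])+c\,\mathbb E[X_j]$. Since $c=q+qc$,
$$\lambda_{\rm noFB}-\lambda_{\rm FB}\le q\,\mathbb E\Big[u-\frac{u^2}{2(1+\theta)}\Big]+qc.$$
The expression in brackets is increasing in $u\in[0,1]$, and $u=0$ with probability at least $\theta^2$. Its expectation is therefore at most
$$(1-\theta^2)\Big(1-\frac1{2(1+\theta)}\Big)=\frac{(1-\theta)(1+2\theta)}2\le\frac9{16}.$$
Hence $\Gamma(q)\le1+\frac9{16}q+\frac{q^2}{1-q}$.

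*Lower bound.* Let $\tau=5$ with probability $1/16$, and $\tau=0$ otherwise. Assume $q\le1/16$. Equation (15) reads $5=2\gamma+3p\gamma^2$. Thus $\gamma=1+\frac38q+O(q^2)$, and
$$\lambda_{\rm FB}=1+\tfrac{11}{16}q+O(q^2).$$

Take any policy without feedback. Write $X_j=Y_j+\xi_j$, where $Y_j=\max\{\tau_j,1\}$, and let $d_j=\|\xi_j\|_2$. The $Y_j$ are i.i.d., with $\mathbb E[Y_j]=5/4$ and $\mathbb E[Y_j^2]=5/2$. Since $X_j\ge\tau_j$, we have $(Y_j-1)\xi_j\ge0$. Therefore
$$\mathbb E\big[\tfrac12X_j^2-X_j\big]\ge\tfrac12d_j^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E[X_j]\le\frac54+d_j$ and, for $j\ge2$,
$$\mathbb E[X_{j-1}X_j]\ge\tfrac{25}{16}-\sqrt{5/2}\,(d_{j-1}+d_j)-\tfrac12(d_{j-1}^2+d_j^2).$$

Set $\eta=\frac54q-20q^2\ge0$. Using (6) and $m_{j-1}\ge X_{j-1}$, we obtain
$$\mathbb E[R_n-(1+\eta)x_n]\ge\sum_{j=1}^n\Big[25q^2+\big(\tfrac12-q\big)d_j^2-5qd_j\Big]-O(1).$$
Each summand is at least $(5q-d_j/2)^2\ge0$. Hence $\lambda_{\rm noFB}\ge1+\frac54q-20q^2$. Dividing by $\lambda_{\rm FB}$ gives $\Gamma(q)\ge1+\frac9{16}q-O(q^2)$. ∎
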